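\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calP}{\mathbf{P}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\title{\LARGE\bf Stability analysis for a linear system with Duhem hysteresis nonlinearity: a short proof by level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the four stability theorems of Ouyang and Jayawardhana for a single-input single-output linear system in feedback with a Duhem hysteresis operator. As in their work, the two slopes of the operator exchange order across the anhysteresis curve, the smaller one is uniformly separated from the slope of that curve, and the linear system satisfies matrix inequalities matched to a sector or slope bound. Trajectories are then bounded and converge to an invariant set. All four cases follow from one integral inequality, which we obtain by cutting a trajectory into excursions above a level. No storage function is constructed for the operator. When both subsystems are clockwise, the admissible slope bound is doubled.
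\end{abstract}

\section{Introduction}

Hysteresis in magnetic materials, piezo-actuators and friction is often described by the Duhem model, in which the output $z$ follows one slope field while the input $v$ increases and another while it decreases; see the survey \cite{Ikhouane}. The resulting loops may run counterclockwise (CCW) or clockwise (CW). Their orientation has been used in stability theory since Yakubovich \cite{Yakubovich}, who showed that it fixes the sign of the Popov multiplier; see also \cite{Barabanov,Pare}. CCW dynamics are studied for general systems in \cite{Angeli} and for the semilinear Duhem model in \cite{Padthe}.

Ouyang and Jayawardhana \cite{OJ} consider a linear system $\calP$ in feedback with a Duhem operator $\Phi$. For each of the four cases in Table~\ref{tab}, they give conditions under which every trajectory is bounded and approaches the largest invariant set in a given subspace.

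\begin{table}[h]
\caption{The four interconnections}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Case & $\calP$ & $\Phi$ & Feedback & In \cite{OJ} & In this paper\\ \hline
(a) & CCW & CCW & positive & Theorem 4.1 & Theorem \ref{thmCCW}\\
(b) & CW & CCW & negative & Theorem 4.3 & Theorem \ref{thmCW}\\
(c) & CCW & CW & negative & Theorem 5.1 & Theorem \ref{thmCCW}\\
(d) & CW & CW & positive & Theorem 5.3 & Theorem \ref{thmCW}\\ \hline
\end{tabular}
\end{table}

Their proofs rest on two storage functions for $\Phi$, constructed with Andrieu in \cite{JOA,OAJ}. The construction draws a traversing curve through every point of the plane, intersects it with the anhysteresis curve $z=g(v)$, and differentiates an enclosed area. It uses differentiable dependence on initial data and the implicit function theorem; see \cite[Appendices A and B]{OAJ}. Four closed-loop Lyapunov functions must then be shown to be proper. We know of no other proof of these theorems. Recent related work also proceeds through energy functions, for a Duhem-type oscillator \cite{Milehins} and for backlash \cite{Keulen}.

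In this paper, we replace both constructions by the inequality
\begin{equation}\label{key}
\sigma\int_0^T e\,\dot v\dd t\le \frac{e(0)^2}{2\mu},\qquad e:=z-g(v).
\end{equation}
It holds under the order and slope conditions of Assumption~\ref{ass}, where $\mu>0$ is the slope gap, $\sigma=1$ for CCW $\Phi$ and $\sigma=-1$ for CW $\Phi$. The reason is that $\sigma v$ makes no net gain during a complete excursion of $e$ above a level $r>0$. Summing over the excursions and integrating over $r$ bounds the contribution of $\{e>0\}$, and that of $\{e<0\}$ is symmetric. The intersecting functions, the differentiation of flows and the properness arguments for the storage functions are no longer needed.

In Theorem~\ref{thmCCW}, we deduce cases (a) and (c) from \eqref{key} by one argument. Theorem~\ref{thmCW} does the same for (b) and (d). Both theorems keep the matrix inequalities and the conclusions of \cite{OJ}. Their sector and slope conditions are those of \cite{OJ} or weaker: in case (d), the slope bound $\eta/2$ becomes $\eta$.

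The new step is the level-set proof of \eqref{key}; its ingredients are classical. Integration over levels is the layer-cake formula \cite{LiebLoss}. The comparison curve in Lemma~\ref{excursion} is a variant of a traversing curve of \cite{JOA,OAJ}, and a related non-crossing property for monotone inputs appears in \cite[Lemma 3.1]{Vasquez}. Prolonging a path to the anhysteresis curve, as in Proposition~\ref{dual}, follows the available-storage idea of \cite{Willems,OAJ}. The two computations for $\calP$ in Section~\ref{prelim} come from \cite{OJ} and are proved again here.

\section{Preliminaries}\label{prelim}

We write $a_+=\max\{a,0\}$ and $a_-=\min\{a,0\}$. Signals are absolutely continuous on compact intervals, and relations between their derivatives hold almost everywhere unless stated otherwise. The linear system is
\begin{equation}\label{plant}
\calP:\quad \dot x=Ax+Bu,\quad y=Cx+Du,\qquad x(t)\in\R^n,\quad u(t),y(t)\in\R.
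\end{equation}
Following \cite{Angeli,Padthe}, a system is CCW if $\int_0^T u\dot y\dd t$ is bounded below in $T$ along each trajectory, and CW if this holds for $\int_0^T y\dot u\dd t$.

\subsection{Counterclockwise dynamics}

\begin{lemma}\label{linCCW}
Let $D=0$, $CB>0$ and $\varepsilon=(CB)^{-1}$. Suppose that $Q=Q^T>0$ satisfies
\begin{equation}\label{LMIQ}
\tfrac12(A^TQ+QA)+\varepsilon A^TC^TCA\le0,\qquad QB+A^TC^T=0.
\end{equation}
Then $V=\frac12x^TQx$ satisfies $\dot V\le u\dot y-\varepsilon\dot y^2$.
\end{lemma}

\begin{IEEEproof}
With $p=CAx=\dot y-u/\varepsilon$, we have $\dot V\le-\varepsilon p^2-pu=-\varepsilon p\dot y=u\dot y-\varepsilon\dot y^2$.
\end{IEEEproof}

\subsection{Clockwise dynamics}

Put $w=\sbm{u\\x}$, $\hat A=\sbm{0&0\\B&A}$, $\hat B=\sbm{1\\0}$ and $\hat C=[D\ \ C]$.

\begin{lemma}\label{linCW}
Suppose that $P=P^T>0$, $L$ and $\delta>0$ satisfy
\begin{equation}\label{LMIP}
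P\hat B=\hat C^T,\qquad \tfrac12(P\hat A+\hat A^TP)+\delta L^TL\le0.
\end{equation}
Then $V=\frac12w^TPw$ satisfies $\dot V\le y\dot u-\delta\|Lw\|^2$.
\end{lemma}

\begin{IEEEproof}
Since $\dot w=\hat Aw+\hat B\dot u$ and $y=\hat Cw$, we have $\dot V=w^TP\hat Aw+y\dot u$. The first term is at most $-\delta\|Lw\|^2$.
\end{IEEEproof}

\subsection{Convergence}

We use the following case of the integral invariance principle \cite{Byrnes}.

\begin{lemma}\label{conv}
Let $F:\R^k\to\R^k$ be locally Lipschitz, let $N$ be a matrix, and let $q$ be a maximal solution of $\dot q=F(q)$ on $[0,T_*)$. If $q$ is bounded and $Nq\in L^2$, then $T_*=\infty$ and $q$ converges to the largest invariant set in $\ker N$.
\end{lemma}

\begin{IEEEproof}
A bounded maximal solution is global and converges to its $\omega$-limit set, which is invariant \cite[Lemma 4.1]{Khalil}. As $q$ and $\dot q$ are bounded, $\|Nq\|^2$ is uniformly continuous. Being integrable, it tends to zero by Barbalat's lemma \cite[Lemma 8.2]{Khalil}. Hence the $\omega$-limit set lies in $\ker N$.
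\end{IEEEproof}

\section{Duhem hysteresis operator}

The Duhem operator with input $v$ and output $z$ is given by
\begin{equation}\label{duhem}
\Phi:\quad \dot z=f_1(z,v)(\dot v)_+ + f_2(z,v)(\dot v)_-.
\end{equation}
The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
The functions $f_1,f_2:\R^2\to\R$ are locally Lipschitz. There are a differentiable function $g:\R\to\R$, a sign $\sigma\in\{1,-1\}$ and a constant $\mu>0$ such that
\begin{align*}
f_1(\gamma,s)\le f_2(\gamma,s),\quad \sigma\big(g'(s)-f_1(\gamma,s)\big)\ge\mu&\qquad\text{if }\gamma>g(s),\\
f_2(\gamma,s)\le f_1(\gamma,s),\quad \sigma\big(g'(s)-f_2(\gamma,s)\big)\ge\mu&\qquad\text{if }\gamma<g(s).
\end{align*}
\end{assumption}

The CCW operators of \cite[Theorem 3.1]{OJ} satisfy this with $\sigma=1$, and the CW operators of \cite[Theorem 3.3]{OJ} with $\sigma=-1$. In the notation used there, $(v,z,g,\mu)=(u_\Phi,y_\Phi,f_{an},\epsilon)$, and $f_1,f_2$ are in addition $C^1$ and nonnegative.

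Define $G(s)=\int_0^sg$ and $h=\min\{f_1,f_2\}$. The function $h$ is locally Lipschitz, and
\begin{equation}\label{gap}
\sigma\big(g'(s)-h(\gamma,s)\big)\ge\mu\qquad\text{for all }(\gamma,s)\in\R^2,
\end{equation}
where the case $\gamma=g(s)$ follows by continuity in $\gamma$. Let $e=z-g(v)$. Along a solution of \eqref{duhem}, $\dot z-h\dot v$ equals $(f_2-f_1)(\dot v)_-\le0$ when $e>0$, and $(f_1-f_2)(\dot v)_+\ge0$ when $e<0$. Thus
\begin{equation}\label{adm}
e\,\big(\dot z-h(z,v)\dot v\big)\le0.
\end{equation}
We call an absolutely continuous path $(v,z):[0,T]\to\R^2$ \emph{admissible} if it satisfies \eqref{adm}, whether or not it solves \eqref{duhem}.

\subsection{Excursions above a level}

\begin{lemma}\label{excursion}
If an admissible path has $e\ge r>0$ on $[t_0,t_1]$, then
\[
\sigma\big(v(t_1)-v(t_0)\big)\le\frac{e(t_0)-r}{\mu}.
\]
\end{lemma}

\begin{IEEEproof}
Choose $R$ with $|v|,|z|<R$ on $[t_0,t_1]$, and replace $h(\gamma,s)$ by $h(\pm R,s)$ for $\pm\gamma>R$. This preserves \eqref{gap}, and \eqref{adm} on $[t_0,t_1]$, and gives $h$ a Lipschitz constant $\ell$ on $\R\times[-R,R]$. Hence
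\[
\zeta'(s)=h(\zeta(s),s),\qquad \zeta(v(t_0))=z(t_0)
\]
has a solution on $[-R,R]$. Put $\Delta=z-\zeta(v)$. Then $\Delta(t_0)=0$ and, by \eqref{adm} with $e>0$,
\[
\dot\Delta\le\big(h(z,v)-h(\zeta(v),v)\big)\dot v\le\ell\,|\dot v|\,|\Delta|.
\]
Gronwall's inequality, applied to $\Delta_+$, gives $\Delta\le0$ on $[t_0,t_1]$. By \eqref{gap} and the mean value theorem for $\zeta-g$, there is $\kappa\ge\mu$ such that
\[
r\le e(t_1)\le(\zeta-g)(v(t_1))=e(t_0)-\kappa\,\sigma\big(v(t_1)-v(t_0)\big).
\]
The claim follows because $e(t_0)-r\ge0$.
\end{IEEEproof}

\subsection{Integral inequalities}

\begin{proposition}\label{main}
Every admissible path satisfies \eqref{key}.
\end{proposition}

\begin{IEEEproof}
Fix $r>0$. The open set $E_r=\{t\in(0,T):e(t)>r\}$ is a union of at most countably many disjoint open intervals $(t_0,t_1)$, and $e(t_0)=r$ unless $t_0=0$. By Lemma~\ref{excursion}, only an interval starting at $0$ can make a positive contribution to $\sigma\int_{E_r}\dot v\dd t$. Since $\dot v\in L^1$, we may sum over the intervals to get
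\[
\sigma\int_{E_r}\dot v\dd t\le\frac{(e(0)-r)_+}{\mu}.
\]
Integrating over $r>0$ and using Fubini's theorem, we obtain
\[
\sigma\int_0^Te_+\dot v\dd t=\int_0^\infty\sigma\int_{E_r}\dot v\dd t\dd r\le\frac{(e(0)_+)^2}{2\mu}.
\]
Now replace $(v,z)$, $g(s)$ and $h(\gamma,s)$ by $(-v,-z)$, $-g(-s)$ and $h(-\gamma,-s)$. This preserves \eqref{gap} and \eqref{adm} and turns $e$ into $-e$, so the same bound holds with $e_-$ in place of $e_+$. The sum of the two bounds is \eqref{key}.
\end{IEEEproof}

For a CW linear system we need the corresponding bound on $\int v\dot z\dd t$.

\begin{proposition}\label{dual}
Let $m\in\R$ satisfy $\sigma(h-m)\ge0$ on $\R^2$. Then every admissible path satisfies
\begin{equation}\label{key2}
-\sigma\int_0^Tv\dot z\dd t+\frac{\sigma m}{2}v(T)^2\le K:=\frac{e(0)^2}{2\mu}+\sigma\big(v(0)z(0)-G(v(0))\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
By \eqref{gap}, the function $\phi(s)=\sigma(g(s)-ms)$ has $\phi'\ge\mu$. So there is $a\in\R$ with $\phi(a)=\phi(v(T))+\sigma e(T)$. Prolong the path over $[T,T+1]$ by the straight segment $\dot v=a-v(T)$, $\dot z=m\dot v$. On this segment $\sigma e=\phi(a)-\phi(v)$, so $\sigma e\dot v\ge0$ and $e(T+1)=0$. The prolonged path is admissible, because on the segment
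\[
e(\dot z-h\dot v)=-\sigma(h-m)\cdot\sigma e\dot v\le0.
\]
The function $W=\sigma\big(vz-G(v)-\frac m2v^2\big)$ satisfies
\[
\dot W=\sigma e\dot v+\sigma v(\dot z-m\dot v),\qquad W(T+1)=\int_0^a\big(\phi(a)-\phi(s)\big)\dd s\ge0.
\]
Integrate over $[0,T+1]$ and apply Proposition~\ref{main}. Since $\dot z-m\dot v=0$ on the segment,
\[
-\sigma\int_0^Tv(\dot z-m\dot v)\dd t\le\frac{e(0)^2}{2\mu}+W(0),
\]
which is \eqref{key2}.
\end{IEEEproof}

\section{CCW linear system with Duhem hysteresis}

In this section we treat cases (a) and (c) of Table~\ref{tab}.

\begin{theorem}\label{thmCCW}
Consider the interconnection $u=\sigma z$, $v=y$ of \eqref{plant} and \eqref{duhem} under Assumption~\ref{ass}. Let $D=0$, $CB>0$, $\varepsilon=(CB)^{-1}$, and let $Q=Q^T>0$ satisfy \eqref{LMIQ}. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\sigma=1$, and there is $\xi>0$ with $Q-\xi C^TC>0$ and $(g(s)-\xi s)s\le0$ for all $s$.
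\item[(c)] $\sigma=-1$ and $G\ge0$, as is the case when $g$ is nondecreasing and $g(0)=0$.
\end{itemize}
Then each initial state $(x(0),z(0))$ gives a unique solution on $[0,\infty)$. It is bounded and converges to the largest invariant set in $\{(x,z):CAx+\sigma CBz=0\}$.
\end{theorem}

\begin{IEEEproof}
Since $v=Cx$ and $\dot v=CAx+\sigma CBz$, the closed loop is a locally Lipschitz differential equation in $(x,z)$. Consider a maximal solution. Lemma~\ref{linCCW} gives
\[
\frac{\mathrm d}{\mathrm dt}\big(V-\sigma G(v)\big)+\varepsilon\dot v^2\le\sigma e\dot v.
\]
By \eqref{key}, therefore,
\[
V(x(T))-\sigma G(v(T))+\varepsilon\int_0^T\dot v^2\dd t\le V(x(0))-\sigma G(v(0))+\frac{e(0)^2}{2\mu}.
\]
In case (a), $G(s)\le\xi s^2/2$, so $V-\sigma G(v)\ge\frac12x^T(Q-\xi C^TC)x$. In case (c), $V-\sigma G(v)\ge\frac12x^TQx$. In both cases $x$ is bounded and $\dot v\in L^2$.

To bound $z$, write $\varepsilon\sigma\dot v=e+b$, where $b=\varepsilon\sigma CAx+g(Cx)$ is bounded, say by $M$. Whenever $|e|>M$ we have $\sigma e\dot v\ge0$, and then \eqref{adm} and \eqref{gap} give
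\[
e\dot e\le(h-g')\,e\dot v=-\sigma(g'-h)\cdot\sigma e\dot v\le0.
\]
This holds at every such time, because the solution is $C^1$. Hence $|e|\le\max\{M,|e(0)|\}$, and $z=e+g(Cx)$ is bounded. Lemma~\ref{conv}, with $Nq=\dot v$, completes the proof.
\end{IEEEproof}

Theorem~\ref{thmCCW} contains \cite[Theorems 4.1 and 5.1]{OJ}. In particular, $G\ge0$ is not an added restriction in case (c). The CW setting of \cite{OJ} has $g(0)=0$ and $g$ increasing. Monotonicity is not repeated in Theorem 3.3 of that paper, but it is imposed with the slope conditions (28)--(29) and in Proposition 3.4, on which Theorem 5.1 there relies. Moreover, $G$ is the restriction to the anhysteresis curve of the nonnegative CW storage function used there.

\begin{example}
Let $\dot x=-x+u$, $y=x$, and take the operator of \cite[Section VII]{OJ} with $g(s)=0.475s$ and $f_{1,2}(\gamma,s)=0.3\mp(\gamma-g(s))$. These slopes change sign, which Theorem~\ref{thmCCW} allows. Case (a) applies with $\mu=0.175$, $Q=1$ and $\xi=\frac12$. Under positive feedback, every solution is bounded and approaches the line $z=x$. \hfill$\triangle$
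\end{example}

\section{CW linear system with Duhem hysteresis}

In the remaining cases (b) and (d), the feedthrough $D$ creates an algebraic loop, which we resolve in the course of the proof.

\begin{theorem}\label{thmCW}
Consider the interconnection $u=-\sigma z$, $v=y$ of \eqref{plant} and \eqref{duhem} under Assumption~\ref{ass}. Let $P=P^T>0$, $L$ and $\delta>0$ satisfy \eqref{LMIP}. Suppose that one of the following holds.
\begin{itemize}
\item[(b)] $\sigma=1$ and $f_1,f_2\ge0$ on $\R^2$.
\item[(d)] $\sigma=-1$, and there is $\eta>0$ with $P>\eta\hat C^T\hat C$ and $f_1,f_2\le\eta$ on $\R^2$.
\end{itemize}
Then each initial state $(x(0),z(0))$ gives a unique solution on $[0,\infty)$. It is bounded and converges to the largest invariant set in $\{(x,z):L\sbm{-\sigma z\\x}=0\}$.
\end{theorem}

\begin{IEEEproof}
Put $m=0$ in case (b) and $m=\eta$ in case (d). In both cases
\[
\sigma(f_i-m)\ge0\quad(i=1,2),\qquad P_m:=P+\sigma m\hat C^T\hat C>0.
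\]
By \eqref{LMIP}, the upper left entries of $P$ and $P_m$ are $D$ and $D(1+\sigma Dm)$. Both are positive, so $c_i:=1+\sigma Df_i\ge1+\sigma Dm>0$.

We have $v=Cx-\sigma Dz$. Put $p=C\dot x=C(Ax-\sigma Bz)$. Then \eqref{duhem} gives $p=\dot v+\sigma D\dot z=c_1(\dot v)_++c_2(\dot v)_-$. So $\dot v$ has the sign of $p$, and
\begin{equation}\label{explicit}
\dot z=\frac{f_1}{c_1}\,p_++\frac{f_2}{c_2}\,p_-.
\end{equation}
Conversely, \eqref{explicit} gives $\dot v=p_+/c_1+p_-/c_2$, and hence \eqref{duhem}. The closed loop is thus a locally Lipschitz differential equation in $(x,z)$.

Along a maximal solution, Lemma~\ref{linCW} gives $\dot V+\delta\|Lw\|^2\le-\sigma v\dot z$, where $w=\sbm{-\sigma z\\x}$. Integrating, and using \eqref{key2} and $v=\hat Cw$, we get
\[
\tfrac12w(T)^TP_mw(T)+\delta\int_0^T\|Lw\|^2\dd t\le V(w(0))+K.
\]
Hence $w$ is bounded and $Lw\in L^2$, and Lemma~\ref{conv} applies.
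\end{IEEEproof}

Theorem~\ref{thmCW} contains \cite[Theorems 4.3 and 5.3]{OJ}. The second of these assumes $0\le f_1,f_2\le\eta/2$.

\begin{example}
For the system $\dot x=-3x+u$, $y=-2x+u$ from \cite{OJ}, condition \eqref{LMIP} holds with $P=\sbm{1&-2\\-2&6}$, $L=[1\ \ {-3}]$ and $\delta=2$. Here $P>\eta\hat C^T\hat C$ exactly when $\eta<1$. Case (d) therefore allows any slope bound below $1$, where \cite{OJ} needs one below $\frac12$. For instance, take $g=0$ and $f_{1,2}(\gamma,s)=0.7\mp0.2\tanh\gamma$, with $\mu=0.5$ and $\eta=0.9$. Under positive feedback, every solution is bounded and approaches the line $z=3x$. \hfill$\triangle$
\end{example}

\section{Conclusions}

Under Assumption~\ref{ass}, the net change of the input over a complete excursion of $z-g(v)$ above a positive level has a fixed sign. Integration over the levels turns this fact into \eqref{key}, which replaces both Duhem storage functions in the four stability theorems of \cite{OJ}. The argument needs only locally Lipschitz slopes and does not use minimality of $\calP$. Nonnegativity of the slopes enters only in case (b).

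\end{document}
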